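\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\D}{{\mathop{}\!\mathrm{d}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ab}{{\mathbf{a}}}
\newcommand{\tr}{{\operatorname{true}}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{sasu}[thm]{Standing Assumption}

\title[Robust and Non-Robust Values of Stabilizable Problems]{Sharp Bounds on the Difference between Robust and Non-Robust Values of Stabilizable Markov Decision Problems}
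\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The values of a Wasserstein-robust and a non-robust Markov decision problem are known to differ by $O(\eps)$, where $\eps$ is the radius of the ball, if the discount factor $\alpha$ and the Lipschitz constant $L_P$ of the true kernel satisfy $\alpha L_P<1$. For $\alpha L_P>1$ the general bound is only $O(\eps^\theta)$ with $\theta=\log(1/\alpha)/\log L_P$, an exponent that vanishes as $\alpha\to1$. We show that feedback changes this exponent. Suppose that the reward is bounded and Lipschitz, that the true kernel lies in the $q$-Wasserstein ball, and that optimal trajectories can be stabilized in discounted $p$-th mean, where $\theta<p\le q$. Then, for each initial state and almost every size of the action set, the difference is $O(\eps^{p/(p+1-\theta)})$. The bound is dimension-free, and for $p=q$ its exponent is at least $1/2$ for all $\alpha$ and $L_P$. The exponent is optimal in this class, and exceptional sizes do occur. In a scalar example the robust policy attains the minimax regret, up to constants, in both radius and horizon, while the non-robust policy needs a model error exponentially small in the horizon to guarantee small regret.
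\\ \\
\textbf{Keywords: }Markov Decision Process, Wasserstein Uncertainty, Stabilizability, Certainty Equivalence, Minimax Regret
\end{abstract}

\maketitle

\section{Introduction}
An agent who has only an estimate of the transition kernel of a Markov decision process can proceed in two ways. She can treat the estimate as exact, or she can optimize against the worst kernel in a Wasserstein ball of radius $\eps$ around it, as in \cite{NSS}. It is then natural to ask how much value the robust approach gives away, and whether it leads to better decisions.

Neufeld and Sester \cite{NS} answered the first question under the condition $\alpha L_P<1$, where $\alpha$ is the discount factor and $L_P$ the Lipschitz constant of the true kernel. If the ball contains the true kernel, then the robust value is within $C\eps$ of the true value, and $C$ does not depend on the dimension. The same condition is used in \cite{Hinderer} and \cite{ZSY}. For $\alpha$ close to one it essentially requires that the system does not amplify errors when the actions are held fixed, so it excludes unstable systems. For $\alpha L_P>1$ the true value function is in general only H\"older continuous with exponent
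\begin{equation}\label{eq_theta}
\theta:=\frac{\log(1/\alpha)}{\log L_P},
\end{equation}
see \cite{HP} and \cite[Example 1]{WB}. This leads to a bound of order $\eps^\theta$, which cannot be improved without further structure. For $\alpha=0.99$ and $L_P=2$ one has $\theta\approx0.015$. Such a bound is informative only if $\eps$ is exponentially small in the horizon $1/(1-\alpha)$.

The aim of this paper is to answer both questions for systems that may be unstable but can be stabilized by feedback. The difficulty is that actions are bounded. An optimal policy may use all the available control and operate at the edge of the region from which recovery is possible. Stabilizability therefore does not make the value function more regular, and the bound $\eps^\theta$ remains sharp in the supremum norm (Remark~\ref{rem_uniform}).

Several neighbouring questions have been studied. Bartl and Wiesel \cite{BW} compute first-order sensitivities over a finite horizon. Zhou, Song and Y\"uksel \cite{ZSY} obtain a loss linear in the model error for the non-robust policy when the true value function is Lipschitz. In the regime of \cite{NS}, the two approaches thus have guarantees of the same order. Wang and Blanchet \cite{WB} show that the robust value function has Lipschitz constant $O(1/\eps)$ however large the Lipschitz constant of the center is. For regulation problems, typically with quadratic costs, performance bounds are given in \cite{LSD}, \cite{MTR} and \cite{MWPNG} for non-robust controllers, and in \cite{MB} for Wasserstein-robust ones.

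Our upper bound builds on three known ideas. Reserving part of the action set for corrections, and optimizing over a nominal state, are the principles of tube model predictive control \cite{MSR}. Versions based on incremental stabilizability appear in \cite{KMA} and \cite{SA}, and a Wasserstein version in \cite{AFLD}. Inf- and sup-convolutions are used to construct feedback in \cite{CLSS}. Monotonicity in a constraint level is used to obtain generic stability in \cite{Clarke} and, for the size of the control range, in \cite{CK}. To our knowledge, the rates below and the matching lower bounds are new.

We assume that the reward is bounded and Lipschitz, that the true kernel lies in the $q$-Wasserstein ball, and that optimal trajectories can be stabilized in discounted $p$-th mean for some $p\in(\theta,q]$. Theorem~\ref{thm_main} shows that, for each initial state and \emph{almost every size of the action set}, the robust and the true value differ by at most a multiple of
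\[
\eps^{\gamma},\qquad \gamma:=\frac{p}{p+1-\theta}.
\]
No convexity and no nondegeneracy of the noise are needed. For $p=q$ we have $\gamma\ge q/(q+1)$ \emph{for all $\alpha$ and $L_P$}. With the numbers above, the exponent rises from $0.015$ to $0.50$ for $q=1$ and to $0.67$ for $q=2$. If the stabilization is a strict contraction and $p\ge1$, the bound is polynomial in the horizon, and a pathwise contraction gives a linear bound for $q=\infty$.

Theorem~\ref{thm_sharp} shows that $\gamma$ is the exact worst-case exponent for all $\alpha$, $q$, $p$ and finite $L_P>1/\alpha$, and that our estimates for the exceptional sizes are sharp as well. Theorem~\ref{thm_regret} addresses the second question. In a scalar example, the robust policy is \emph{minimax optimal} up to constants, whereas the non-robust policy has regret at least of order $\eps^\theta$.

Section~\ref{sec_setting} contains the setting and the assumptions. The results are stated in Section~\ref{sec_main} and proved in Section~\ref{sec_proofs}.

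\section{Setting}\label{sec_setting}
We use the framework of \cite{NS}, with bounded rewards and with an action set whose size is a parameter.

\subsection{Setting}
Let $\X\subseteq\R^d$ be closed, and let $\|\cdot\|$ be the Euclidean norm. Let $(A_s)_{s\in[0,1]}$ be nonempty compact subsets of $\R^m$ such that
\begin{equation}\label{eq_actions}
\{a+u\mid a\in A_s,\ \|u\|\le h\}\subseteq A_{s+h}\qquad\text{for }0\le s\le s+h\le1.
\end{equation}
Examples are the cubes $[-s,s]^m$ and the closed $s$-neighbourhoods of a compact set. We write $\mathcal A_s$ for the set of sequences $\ab=(a_t)_{t\in\N_0}$ of Borel maps $a_t:\X\to A_s$.

Fix $q\in\N$ and $\eps>0$. Let $\mathcal M_1^q(\X)$ be the set of probability measures on $\X$ with finite $q$-th moment, equipped with the $q$-Wasserstein distance $d_{W_q}$. Given a center $\widehat\PP:\X\times A_1\to\mathcal M_1^q(\X)$, the ambiguity set is
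\[
\mathcal P(x,a):=\big\{\Q\in\mathcal M_1^q(\X)\ \big|\ d_{W_q}(\Q,\widehat\PP(x,a))\le\eps\big\}.
\]
We say that a Borel kernel \emph{lies in the ball} if its value at each $(x,a)$ belongs to $\mathcal P(x,a)$. The set $\mathfrak P_{x,\ab}$ consists of the laws of all Markov processes $(X_t)_{t\in\N_0}$ with $X_0=x$ whose Borel transition kernels $\PP_t$ satisfy $\PP_t(y)\in\mathcal P(y,a_t(y))$ for all $t$ and $y$.

\subsection{Problem Formulation and Standing Assumptions}
Let $\alpha\in(0,1)$ be arbitrary, and let $H:=1/(1-\alpha)$ be the horizon.

\begin{sasu}[Assumptions on the reward and the center]\label{asu_r}
The center $\widehat\PP$ is continuous. The reward $r:\X\times A_1\times\X\to[0,1]$ is $L_r$-Lipschitz with respect to the sum of the norms of its three arguments.
\end{sasu}

\begin{sasu}[Assumptions on the true kernel]\label{asu_true}
The true kernel $\PP^\tr:\X\times A_1\to\mathcal M_1^q(\X)$ is continuous and lies in the ball. For some $L_P\in(1/\alpha,\infty]$ it satisfies
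\[
d_{W_q}\big(\PP^\tr(x,a),\PP^\tr(y,b)\big)\le L_P\big(\|x-y\|+\|a-b\|\big)\qquad\text{for all }x,y\in\X,\ a,b\in A_1.
\]
\end{sasu}

The requirement $L_P>1/\alpha$ is no restriction, since a Lipschitz constant can be increased. The value $L_P=\infty$ means that only continuity is assumed. We define $\theta\in[0,1)$ by \eqref{eq_theta}, with $\theta=0$ if $L_P=\infty$.

The robust and the true value functions for the action set $A_s$ are
\[
V_s(x):=\sup_{\ab\in\mathcal A_s}\inf_{\PP\in\mathfrak P_{x,\ab}}\E_\PP[\mathcal R],\qquad
V_s^\tr(x):=\sup_{\ab\in\mathcal A_s}\E_{\PP^\tr_{x,\ab}}[\mathcal R],\qquad
\mathcal R:=\sum_{t=0}^\infty\alpha^tr(X_t,a_t,X_{t+1}),
\]
where $\PP^\tr_{x,\ab}\in\mathfrak P_{x,\ab}$ is the law induced by $\PP^\tr$. Clearly $0\le V_s\le V_s^\tr\le H$, and both functions are nondecreasing in $s$. Let
\[
\T_sv(x):=\sup_{a\in A_s}\inf_{\Q\in\mathcal P(x,a)}\int_\X\big(r(x,a,z)+\alpha v(z)\big)\,\Q(\D z),
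\]
and define $\T_s^\tr$ in the same way with $\{\PP^\tr(x,a)\}$ in place of $\mathcal P(x,a)$. We use the following dynamic programming principle, see \cite[Theorem 2.7 and Proposition 3.1]{NSS}. Both operators are $\alpha$-contractions of the space $C_b(\X)$ of bounded continuous functions, their fixed points are $V_s$ and $V_s^\tr$, and both problems have optimal policies. We call $a\in A_s$ \emph{$s$-optimal at $x$} if it attains the supremum in $\T_s^\tr V_s^\tr(x)$.

The next assumption replaces the condition $\alpha L_P<1$. It says that an agent at $y$ can follow an optimal trajectory started at a nearby point $x$, if she is allowed to correct its actions.

\begin{sasu}[Stabilizability in discounted $p$-th mean]\label{asu_stab}
There are constants $p\in(\theta,q]$, $\kappa\ge0$ and $K,M\ge1$ with
\[
\alpha\kappa^p\le1,
\]
and for each $s\in[0,1)$ a Borel function $\varrho_s:\X\times\X\to[0,\infty)$, such that the following holds.
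\begin{itemize}
\item[(i)] For all $x,y,z\in\X$ we have $\varrho_s(x,x)=0$, $\varrho_s(x,y)\ge\|x-y\|$ and $|\varrho_s(x,y)-\varrho_s(x,z)|\le M\|y-z\|$.
\item[(ii)] If $K\varrho_s(x,y)\le1-s$, then there are an action $a$ that is $s$-optimal at $x$, an action $b$ with $\|b-a\|\le K\varrho_s(x,y)$, and a coupling $(X',Y')$ of $\PP^\tr(x,a)$ and $\PP^\tr(y,b)$ such that
\[
\E\big[\varrho_s(X',Y')^p\big]\le\kappa^p\varrho_s(x,y)^p.
\]
\end{itemize}
\end{sasu}

The corrected action $b$ belongs to $A_1$ by \eqref{eq_actions}, but it need not belong to $A_s$. For finite $L_P$, the choice $b=a$ gives $\kappa=L_P$ and hence the limiting case $p=\theta$. The assumption thus asks that feedback improves on this estimate. Sufficient conditions are given in Proposition~\ref{prop_lin} and Remark~\ref{rem_examples}.

\section{Main Results}\label{sec_main}
Fix an initial state $x_0\in\X$. We study the normalized difference
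\[
\Delta_s:=(1-\alpha)\big(V_s^\tr(x_0)-V_s(x_0)\big)\in[0,1].
\]
Put $f(s):=(1-\alpha)V_s^\tr(x_0)$ for $s\in[0,1]$ and $f(s):=0$ for $s<0$. For $\beta\in(0,1]$ and $s\in[0,1]$ let
\[
\lambda_\beta(s):=\sup_{h>0}\frac{f(s)-f(s-h)}{h^\beta},\qquad
\gamma_\beta:=\frac{p\beta}{p+\beta-\theta},\qquad\text{so that }\gamma=\gamma_1.
\]
The number $\lambda_1(s)$ is a shadow price of the action constraint in the true problem. The functions $\lambda_\beta$ depend neither on $\eps$ nor on the center.

\begin{thm}\label{thm_main}
Let Assumptions~\ref{asu_r}--\ref{asu_stab} hold, and let $s\in[0,1]$.
\begin{itemize}
\item[(i)] There is a constant $C$, depending only on $\alpha,L_r,L_P,p,\kappa,K,M$, such that
\[
\Delta_s\le\big(\lambda_1(s)+C\big)\,\eps^{\frac{p}{p+1-\theta}}
\qquad\text{and}\qquad
\int_0^1\Delta_u\,\D u\le(1+C)\,\eps^{\frac{p}{p+1-\theta}}.
\]
For every $t>0$ the set $\{\lambda_1>t\}$ has outer Lebesgue measure at most $5/t$. In particular, $\lambda_1$ is finite almost everywhere.
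\item[(ii)] For $\beta\in(0,1)$ we have $\Delta_s\le(\lambda_\beta(s)+C)\eps^{\gamma_\beta}$, where $C$ now also depends on $\beta$. The function $\lambda_\beta$ is finite outside a set of $\beta$-dimensional Hausdorff measure zero.
\item[(iii)] If $\kappa<1$, $p\ge1$ and $\alpha\ge\alpha_0>1/L_P$, then
\[
\Delta_s\le\big(\lambda_1(s)+C\big)\,(H\eps^p)^{\frac1{p+1-\theta}},
\]
where $C$ depends only on $\alpha_0,L_r,L_P,p,\kappa,K,M$.
\item[(iv)] Suppose that the assumptions hold for every $q\in\N$, with $p=q$ and with the same $\eps$, $\kappa<1$, $K$ and $M$. Define $\Delta_s^\infty$ like $\Delta_s$, using the $\infty$-Wasserstein ball, that is, the intersection of all $q$-Wasserstein balls. Then
\[
\Delta_s^\infty\le C\big(\lambda_1(s)+1\big)\,\eps,
\]
where $C$ depends only on $L_r,\kappa,K,M$.
\end{itemize}
\end{thm}

None of the constants involves $d$ or $m$. Note also that the robust agent does not need to know $\varrho_s$, $\kappa$ or $K$, which enter only in the proof.

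For smooth systems, Assumption~\ref{asu_stab} follows from stabilizability of the linearization.

\begin{prop}\label{prop_lin}
Let Assumptions~\ref{asu_r} and~\ref{asu_true} hold, and let $\PP^\tr(x,a)$ be the law of $\Phi(x,a,\xi_1)$, where $\xi_1,\xi_2,\dots$ are i.i.d. Suppose that $\Phi$ is measurable, takes values in $\X$ for $(x,a)\in\X\times A_1$, and is differentiable in $(x,a)\in\R^d\times\R^m$. Suppose also that its Jacobian is bounded and uniformly continuous in $(x,a)$, uniformly in the noise variable. For each $s$ let $a_s^*$ be a Borel selection of $s$-optimal actions, and consider
\[
X_{t+1}=\Phi\big(X_t,a_s^*(X_t),\xi_{t+1}\big),\qquad
w_{t+1}=\partial_x\Phi\,w_t+\partial_a\Phi\,u_t,
\]
with derivatives taken at $(X_t,a_s^*(X_t),\xi_{t+1})$. Let $p\in[1,q]$, $M\ge1$ and $0<\kappa_0<\alpha^{-1/p}$. Assume that for all $s$, $X_0\in\X$ and $w_0\in\R^d$ there are $\sigma(\xi_1,\dots,\xi_t)$-measurable controls $u_t\in\R^m$ with
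\begin{equation}\label{eq_lin}
\E\Big[\sum_{t=0}^\infty\kappa_0^{-pt}\big(\|w_t\|^p+\|u_t\|^p\big)\Big]\le M^p\|w_0\|^p.
\end{equation}
Then for every $\kappa\in(\kappa_0,\alpha^{-1/p}]$ there is a $K$ such that Assumption~\ref{asu_stab} holds.
\end{prop}

\begin{rem}\label{rem_examples}
In the following models the noise is i.i.d.\ with finite $q$-th moment, and may be zero. The coupling uses the same noise for both copies.
\begin{itemize}
\item[(i)] Consider the controlled time series $Y_{t+1}=g(Y_{t-k+1},\dots,Y_t)+a_t+\xi_{t+1}$ in $\R^m$, where $g$ is any Lipschitz function and the state consists of the last $k$ values. Take $\varrho_s(x,y)=\sum_{i=1}^k2^{i-1}\|x_i-y_i\|$ and $b=a+g(x)-g(y)$. Then Assumption~\ref{asu_stab} holds with $p=q$ and $\kappa=1/2$, for every reward and every $\alpha$.
\item[(ii)] For linear systems $X_{t+1}=\mathsf AX_t+\mathsf Ba_t+\xi_{t+1}$ on $\R^d$ there is a dichotomy. Suppose first that all uncontrollable eigenvalues have modulus at most one. Then $\mathsf A+\mathsf B\mathsf F$ has spectral radius at most one for some matrix $\mathsf F$, and so its operator norm is at most $\alpha^{-1/q}$ for a suitable norm on $\R^d$. With this norm and $b=a+\mathsf F(y-x)$ we obtain $p=q$. Hence $\gamma\ge q/(q+1)$ for every $\alpha$.

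Otherwise there are $w\in\mathbb C^d\setminus\{0\}$ and $\zeta\in\mathbb C$ with $w^*\mathsf A=\zeta w^*$, $w^*\mathsf B=0$ and $|\zeta|>1$. Take zero noise, $\widehat\PP=\PP^\tr$, $x_0=0$ and $r=(1-|w^*x|)^+$, so that $V_s^\tr(x_0)=H$. A suitable shift of length $\eps$ in the first step gives $|w^*X_t|=c\eps|\zeta|^{t-1}$ under every policy, with $c>0$. Thus $\Delta_s\ge\alpha^2(c\eps)^{\log(1/\alpha)/\log|\zeta|}$ for all $s$ whenever $c\eps\le1$. This exponent tends to zero as $\alpha\to1$.
\end{itemize}
\end{rem}

We turn to lower bounds. From now on a \emph{policy} is any $A_s$-valued decision rule, possibly randomized and history-dependent. Its \emph{regret} under a kernel is $1-\alpha$ times the difference between the optimal value at $x_0$ and its expected return, both computed under that kernel. An optimal policy of the robust problem earns at least $V_s(x_0)$ under every kernel in the ball. Its regret under $\PP^\tr$ is therefore at most $\Delta_s$.

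\begin{thm}\label{thm_sharp}
Let $\alpha\in(0,1)$, $L_P\in(1/\alpha,\infty)$, $q\in\N$, $p\in(\theta,q]$ and $\beta\in[\theta,1]$. There is a problem with $d=3$, $m=1$ and $\widehat\PP=\PP^\tr$, not depending on $\eps$, that satisfies Assumptions~\ref{asu_r}--\ref{asu_stab} with these parameters and has the following property.
\begin{itemize}
\item[(i)] If $\beta=1$, there are $c,\eps_0>0$ such that $\Delta_s\ge c\eps^\gamma$ for all $s\in[1/2,1]$ and $\eps\le\eps_0$. For these $s$ and $\eps$, the ball also contains a second kernel, satisfying the assumptions with the same constants, such that every policy has regret at least $c\eps^\gamma$ under one of the two kernels.
\item[(ii)] If $\beta<1$, then $\limsup_{\eps\to0}\eps^{-\gamma_\beta}\Delta_s>0$ for all $s$ in a set of positive $\beta$-dimensional Hausdorff measure.
\end{itemize}
\end{thm}

The exponent $\gamma$ already appears in one dimension, where we can also compare the robust and the non-robust agent.

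\begin{exa}[Operating at capacity]\label{exa_capacity}
Let $L>1$ and $K:=L/(L-1)$, and write $[z]:=\min\{\max\{z,0\},2\}$. Put $\X:=[0,2]$, $x_0:=0$, $A_s:=[-K-s,s]$ and
\[
r(x,a,x'):=\max\big\{0,\min\{a,x,2-x\}\big\}.
\]
For a compactly supported law $\mu$ on $[0,\infty)$, let $\PP^\mu(x,a)$ be the law of
\[
\big[\,[Lx-(L-1)a]+\xi\,\big],\qquad\xi\sim\mu.
\]
The center is $\widehat\PP:=\PP^{\delta_0}$. Holding the level $x$ requires the effort $a=x$, and the agent wants the level to equal her capacity $s$. Once it exceeds $s$, it runs away to the worthless state $2$.

Each $\PP^\mu$ is $L$-Lipschitz, and it lies in the ball if $\E[\xi^q]\le\eps^q$. Taking $\varrho_s(x,y)=|x-y|$ and $b=a+K(y-x)$ shows that it satisfies Assumption~\ref{asu_stab} with $p=q$, $\kappa=0$ and $M=1$.
\end{exa}

\begin{thm}\label{thm_regret}
Consider Example~\ref{exa_capacity} with $L_P=L$, and let $\alpha_0\in(1/L,1)$. There are $c,C>0$, depending only on $L,\alpha_0,q$, such that the following holds whenever $\alpha\in[\alpha_0,1)$, $s\in[1/2,1]$ and $H\eps^q\le c$.
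\begin{itemize}
\item[(i)] Every optimal policy of the robust problem has regret at most $C(H\eps^q)^{1/(q+1-\theta)}$ under every kernel in the ball.
\item[(ii)] Every policy has regret at least $c(H\eps^q)^{1/(q+1-\theta)}$ under some kernel $\PP^\mu$ in the ball. The same lower bound holds for $\Delta_s$ when $\PP^\tr=\widehat\PP$.
\item[(iii)] Every policy that is optimal for the center has regret at least $c\eps^\theta$ under $\PP^{\delta_\eps}$.
\end{itemize}
\end{thm}

For instance, let $\eps=H^{-2}$ and $H\to\infty$. The worst-case regret of the robust policy tends to zero. That of the non-robust policy stays bounded away from zero, because $\eps^\theta\to1$. Indeed $\eps^\theta\ge e^{-1}$ as long as $\eps\ge L^{-\alpha H}$. Part (ii) also shows that Theorem~\ref{thm_main}(iii) is sharp in $H$ and $\eps$ jointly when $p=q$ and $L_P<\infty$.

\begin{rem}\label{rem_uniform}
The exceptional set in Theorem~\ref{thm_main} must depend on the initial state. If Example~\ref{exa_capacity} is started at $x_0=s\in[1/2,1]$, with $\PP^\tr=\widehat\PP$, then the true value is $Hs$. For $\eps\le1$ the kernel $\PP^{\delta_\eps}$ forces $X_1\ge s+\eps$, and Lemma~\ref{lem_escape} below gives $\Delta_s\ge\alpha^2\eps^\theta/4$. Hence no estimate that is uniform in the initial state can improve on $\eps^\theta$.
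\end{rem}

\section{Proof of the main results}\label{sec_proofs}
Section~\ref{sec_aux} collects four lemmas, of which Lemma~\ref{lem_key} is the central one. The remaining subsections prove the results of Section~\ref{sec_main} in order.

\subsection{Auxiliary Results}\label{sec_aux}
The first lemma is of a known type, compare \cite{HP}. We include the proof because we need the constant.

\begin{lem}\label{lem_holder}
Under Assumptions~\ref{asu_r} and~\ref{asu_true} we have $|V_s^\tr(x)-V_s^\tr(y)|\le G\|x-y\|^\theta$ for all $s$ and $x\ne y$. Here $G:=H$ if $L_P=\infty$, and otherwise
\[
G:=\Big(H+\frac{L_P}{\alpha L_P-1}\Big)\big(L_r(1+L_P)\big)^\theta.
\]
\end{lem}
\begin{proof}
The case $L_P=\infty$ is clear. Otherwise put $\omega(e):=\sum_{t\ge0}\alpha^t\min\{1,L_r(1+L_P)L_P^te\}$, which is concave and nondecreasing. Suppose that $v\in C_b(\X)$ has modulus of continuity $\omega$, and let $e=\|x-y\|$. Coupling $\PP^\tr(x,a)$ and $\PP^\tr(y,a)$ optimally and using Jensen's inequality, we get
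\[
|\T_s^\tr v(x)-\T_s^\tr v(y)|\le\min\{1,L_r(1+L_P)e\}+\alpha\,\omega(L_Pe)=\omega(e).
\]
Iterating from $v=0$ shows that $V_s^\tr$ has modulus $\omega$.

Let $u:=L_r(1+L_P)e$. If $u\ge1$, then $\omega(e)=H\le Hu^\theta$. If $0<u<1$, let $n$ be the least integer with $L_P^nu\ge1$. Then $L_P^nu\le L_P$ and $\alpha^n=L_P^{-n\theta}\le u^\theta$. Therefore
\[
\omega(e)\le\frac{u(\alpha L_P)^n}{\alpha L_P-1}+H\alpha^n\le\Big(\frac{L_P}{\alpha L_P-1}+H\Big)u^\theta.\qedhere
\]
\end{proof}

The next lemma compares the robust problem with a true problem whose action set is slightly smaller.

\begin{lem}\label{lem_key}
Let Assumptions~\ref{asu_r}--\ref{asu_stab} hold, and let $0<\nu\le\min\{1,p\}$ satisfy $\alpha\kappa^\nu<1$. Put
\[
\bar\eps:=2M\eps,\qquad
C_\nu:=\frac{L_r^\nu\big((1+K)^\nu+\kappa^\nu\big)}{1-\alpha\kappa^\nu},\qquad
D:=\begin{cases}H&\text{if }p\le1,\\(\alpha^{-1/p}-1)^{-p}&\text{if }p>1.\end{cases}
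\]
Then for all $0<h\le s\le1$ and $y\in\X$,
\begin{equation}\label{eq_key}
V_{s-h}^\tr(y)-V_s(y)\le H(L_r^\nu+C_\nu)\,\bar\eps^{\,\nu}+GD\,(K/h)^{p-\theta}\,\bar\eps^{\,p}.
\end{equation}
If $\kappa<1$ and $p\ge1$, then \eqref{eq_key} also holds with $D=H(1-\kappa)^{1-p}$.
\end{lem}
\begin{proof}
Write $v:=V_{s-h}^\tr$, $\varrho:=\varrho_{s-h}$ and $\delta:=h/K$. We show that a sup-convolution of $v$ is a subsolution of the robust Bellman equation.

\emph{Step 1: a coupling.} Let $x,y\in\X$ satisfy $e:=\varrho(x,y)\le\delta$. Since $Ke\le h\le1-(s-h)$, Assumption~\ref{asu_stab}(ii) provides $a$, $b$ and $(X',Y')$. We have $b\in A_s$ by \eqref{eq_actions}, and
\begin{equation}\label{eq_opt}
v(x)=\E\big[r(x,a,X')+\alpha v(X')\big].
\end{equation}
Let $\Q\in\mathcal P(y,b)$ be arbitrary. Then $d_{W_q}(\Q,\PP^\tr(y,b))\le2\eps$. By the gluing lemma \cite[Chapter 1]{Villani} we can add a random variable $Z'\sim\Q$ with $\E\|Y'-Z'\|^q\le(2\eps)^q$. Put $e':=\varrho(X',Z')$, so that $e'\le\varrho(X',Y')+M\|Y'-Z'\|$. Subadditivity of $z\mapsto z^u$ and Jensen's inequality give
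\begin{equation}\label{eq_mom1}
\E[(e')^u]\le\kappa^ue^u+\bar\eps^{\,u}\qquad\text{for }0<u\le\min\{1,p\}.
\end{equation}
If $p\ge1$, Minkowski's inequality and $p\le q$ give
\begin{equation}\label{eq_mom2}
\E[(e'+z)^p]\le(\kappa e+\bar\eps+z)^p\qquad\text{for }z\ge0.
\end{equation}

\emph{Step 2: two penalty functions.} Let $\chi(z):=C_\nu z^\nu+H(L_r^\nu+C_\nu)\bar\eps^{\,\nu}$ for $z\ge0$. Since $r$ takes values in $[0,1]$ and $\min\{1,z\}\le z^\nu$, we have
\[
|r(x,a,X')-r(y,b,Z')|\le L_r^\nu\big((1+K)^\nu e^\nu+(e')^\nu\big).
\]
By \eqref{eq_mom1}, the definition of $C_\nu$ and the identity $1+\alpha H=H$, it follows that
\begin{equation}\label{eq_chi}
\E|r(x,a,X')-r(y,b,Z')|+\alpha\E[\chi(e')]\le\chi(e).
\end{equation}

Next we choose a continuous increasing function $\psi$, independent of $x$, $y$ and $\Q$, such that
\begin{equation}\label{eq_psi}
\alpha\E[\psi(e')]\le\psi(e),\qquad\psi(0)=D\bar\eps^{\,p},\qquad\psi(z)-\psi(0)\ge z^p\quad\text{for }z\ge0.
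\end{equation}
In each case below only the first property needs an argument.
\begin{itemize}
\item If $p\le1$, take $\psi(z):=z^p+H\bar\eps^{\,p}$ and use \eqref{eq_mom1} with $u=p$.
\item If $p>1$, take $\psi(z):=(z+z_0)^p$ with $z_0:=\bar\eps/(\alpha^{-1/p}-1)$. Then $\kappa e+\bar\eps+z_0\le\alpha^{-1/p}(e+z_0)$, and \eqref{eq_mom2} applies.
\item If $\kappa<1$ and $p\ge1$, we may instead take $\psi(z):=z^p+H(1-\kappa)^{1-p}\bar\eps^{\,p}$. Here we use \eqref{eq_mom2} and the convexity bound $(\kappa e+\bar\eps)^p\le\kappa e^p+(1-\kappa)^{1-p}\bar\eps^{\,p}$.
\end{itemize}

\emph{Step 3: the sup-convolution.} Define
\[
\varphi:=\chi+G\delta^{\theta-p}\psi,\qquad
U(y):=\sup_{x\in\X}\big\{v(x)-\varphi(\varrho(x,y))\big\}.
\]
Then $v-\varphi(0)\le U\le H$. If $z:=\varrho(x,y)>\delta$, then Lemma~\ref{lem_holder}, $p>\theta$ and \eqref{eq_psi} yield
\[
v(x)-v(y)\le Gz^\theta\le G\delta^{\theta-p}z^p\le\varphi(z)-\varphi(0).
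\]
Such a point $x$ therefore does no better than $x=y$, and the supremum may be restricted to those $x$ with $\varrho(x,y)\le\delta$. In particular,
\[
U(y)-U(\tilde y)\le\sup_{0\le z\le\delta}\big\{\varphi(z+M\|y-\tilde y\|)-\varphi(z)\big\}\qquad\text{for all }y,\tilde y\in\X,
\]
so $U\in C_b(\X)$.

\emph{Step 4: comparison.} Let $x,y,a,b,\Q$ be as in Step 1. By definition, $U(Z')\ge v(X')-\varphi(e')$. Hence \eqref{eq_opt}, \eqref{eq_chi} and \eqref{eq_psi} give
\[
\E\big[r(y,b,Z')+\alpha U(Z')\big]
\ge v(x)-\E|r(x,a,X')-r(y,b,Z')|-\alpha\E[\varphi(e')]
\ge v(x)-\varphi(e).
\]
The action $b\in A_s$ does not depend on $\Q$. Thus $\T_sU(y)\ge v(x)-\varphi(\varrho(x,y))$ whenever $\varrho(x,y)\le\delta$, and Step 3 gives $\T_sU\ge U$. Since $\T_s$ is monotone, we conclude that
\[
V_s=\lim_{n\to\infty}\T_s^nU\ge U\ge v-\varphi(0).
\]
This is \eqref{eq_key}.
\end{proof}

\begin{lem}\label{lem_cover}
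For $\beta\in(0,1]$ and $t>0$, the set $\{\lambda_\beta>t\}$ can be covered by countably many intervals $I_i$ with $\sum_i|I_i|^\beta\le5/t$.
\end{lem}
\begin{proof}
Each point $s$ of this set belongs to an interval $[s-h,s]$ with $th^\beta<f(s)-f(s-h)\le1$. These intervals have bounded length. By the $5r$-covering theorem \cite[Theorem 2.1]{Mattila}, they contain a countable disjoint subfamily $[s_i-h_i,s_i]$ whose fivefold concentric enlargements $I_i$ cover the set. As $f$ is nondecreasing with values in $[0,1]$, we get
\[
\sum_i(5h_i)^\beta\le\frac5t\sum_i\big(f(s_i)-f(s_i-h_i)\big)\le\frac5t.\qedhere
\]
\end{proof}

The last lemma is used for both lower bounds. There we write $L=L_P<\infty$ and
\[
\Gamma(h):=\tfrac14\alpha Hh^\theta.
\]

\begin{lem}\label{lem_escape}
Let $s\in[0,1]$ and $h\in(0,1]$. Suppose that $z_n\in[0,2]$ satisfies $z_0\ge s+h$ and $z_{n+1}\ge[Lz_n-(L-1)s]$ for all $n$. Then $\sum_{n\ge0}\alpha^n\mathbf 1_{\{z_n=2\}}\ge2\Gamma(h)$.
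\end{lem}
\begin{proof}
By induction, $z_n\ge\min\{2,s+L^nh\}$. Hence $z_n=2$ for all $n\ge n_0:=\lceil\log(2/h)/\log L\rceil$. Finally, $\alpha^{n_0}\ge\alpha(h/2)^\theta\ge\alpha h^\theta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}
Let $R(h)$ be the right-hand side of \eqref{eq_key}. For every $h>0$ we have
\begin{equation}\label{eq_master}
\Delta_s\le f(s)-f(s-h)+(1-\alpha)R(h).
\end{equation}
For $h\le s$ this is Lemma~\ref{lem_key}. For $h>s$ it holds because $f(s-h)=0$ and $V_s\ge0$.

(i) and (ii). Let $\beta\in(0,1]$ and $\nu:=\gamma_\beta$. Since $p>\theta$, we have $\nu<p$, and so $\alpha\kappa^\nu\le\alpha^{1-\nu/p}<1$. Also $\nu<1$, because $p+\beta-\theta-p\beta\ge\beta(1-\theta)>0$. Choose $h:=\eps^{p/(p+\beta-\theta)}$. Then
\[
h^\beta=\eps^ph^{\theta-p}=\eps^\nu=\eps^{\gamma_\beta},
\]
and \eqref{eq_master} gives the pointwise bounds. The function $u\mapsto\Delta_u$ is a difference of monotone functions and hence measurable. The integral bound follows from \eqref{eq_master} with $\beta=1$ and
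\[
\int_0^1\big(f(u)-f(u-h)\big)\D u=\int_{1-h}^1f(u)\,\D u\le h.
\]
The statements on $\lambda_\beta$ follow from Lemma~\ref{lem_cover}, where we let $t\to\infty$ for the set $\{\lambda_\beta=\infty\}$.

(iii). Take $\nu=1$ and $D=H(1-\kappa)^{1-p}$. Then $C_1\le L_r(2+K)/(1-\kappa)$, and $G/H$ is bounded in terms of $\alpha_0,L_r,L_P$. Thus \eqref{eq_master} becomes
\[
\Delta_s\le\lambda_1(s)h+C\big(\eps+H\eps^ph^{\theta-p}\big).
\]
Choose $h:=(H\eps^p)^{1/(p+1-\theta)}$, so that $H\eps^ph^{\theta-p}=h$. If $h\le1$, then $\eps^p\le h^{p+1-\theta}\le h^p$, and the claim follows. If $h>1$, it follows from $\Delta_s\le1$.

(iv). Shrinking the ball increases the robust value, so $\Delta_s^\infty$ is at most the difference $\Delta_s$ for any finite $q$. Apply \eqref{eq_master} with $L_P=\infty$, $p=q$, $\nu=1$, $D=H(1-\kappa)^{1-q}$ and $h:=4KM\eps/(1-\kappa)$. This gives
\[
\Delta_s^\infty\le\lambda_1(s)h+2M(L_r+C_1)\eps+H2^{-q}.
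\]
Now let $q\to\infty$.\qed

\subsection{Proof of Proposition~\ref{prop_lin}}
Fix $s$. Given $x\in\X$ and $w\in\R^d$, write $a=a_s^*(x)$, $X'=\Phi(x,a,\xi_1)$ and $w'(u)=\partial_x\Phi\,w+\partial_a\Phi\,u$, with derivatives at $(x,a,\xi_1)$. Put $N_0:=0$ and
\[
N_{n+1}(x,w)^p:=\|w\|^p+\min_{u\in\R^m}\Big\{\|u\|^p+\kappa_0^{-p}\,\E\big[N_n(X',w'(u))^p\big]\Big\}.
\]
By induction, each $N_n(x,\cdot)$ with $n\ge1$ is a norm lying between $\|\cdot\|$ and a multiple of $\|\cdot\|$ that does not depend on $x$. Indeed, it arises by minimizing a norm in $(w,u)$ over $u$, and the Jacobian is bounded. Each $N_n$ is Borel, since the minimum equals the infimum over rational $u$. The sequence is nondecreasing. Inserting the controls from \eqref{eq_lin} and conditioning successively gives $N_n(x,w)\le M\|w\|$. So $N:=\lim_nN_n$ is Borel, and $N(x,\cdot)$ is a norm with $\|w\|\le N(x,w)\le M\|w\|$.

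For fixed $(x,w)$ the minimizers $u_n$ satisfy $\|u_n\|\le N(x,w)$. Let $u$ be a limit point. All $N_n$ are $M$-Lipschitz in their second argument, so Fatou's lemma yields
\[
\|u\|\le N(x,w),\qquad\E\big[N(X',w'(u))^p\big]\le\kappa_0^pN(x,w)^p.
\]
The function $\varrho_s(x,y):=N(x,y-x)$ satisfies Assumption~\ref{asu_stab}(i). For (ii), take $w=y-x$, $b=a+u$ and $Y'=\Phi(y,b,\xi_1)$. The Jacobian is uniformly continuous and $\|w\|+\|u\|\le2\varrho_s(x,y)$. Hence there is $K\ge1$, independent of $s$, such that
\[
M\|Y'-X'-w'(u)\|\le(\kappa-\kappa_0)\varrho_s(x,y)\qquad\text{whenever }\varrho_s(x,y)\le1/K.
\]
Then $\varrho_s(X',Y')\le N(X',w'(u))+(\kappa-\kappa_0)\varrho_s(x,y)$, and Minkowski's inequality completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm_sharp}}
In our construction the agent commits to a load at time zero and is paid for it. She must then hold this load, while an error in it grows at the rate $\kappa$.

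\emph{Step 1: the model.} Let $L:=L_P$, $K:=L/(L-1)$ and $\kappa:=\alpha^{-1/p}=L^{\theta/p}\in(1,L)$. Choose $\eta\in(0,1/2]$ with $\kappa^2+2\eta^2\le L^2$. Let $F:[0,1]\to\R$ be $\theta$-H\"older, with $F(0)=0$ and $F(u)-F(u')\ge u-u'$ for $u\ge u'$. We specify $F$ in Steps 4 and 5. Choose $\sigma>0$ so small that $\sigma F(1)\le1$ and
\begin{equation}\label{eq_sigma}
\sigma\big(F(u)-F(u')\big)\le\tfrac12\alpha^2\Gamma(u-u')\qquad\text{for }0\le u'<u\le1.
\end{equation}
Let $S:=[0,1/\eta]\times[0,2/\eta]\times[0,2]$. Put $\X:=S\cup\{x_0\}$, where the distance from $x_0\in\R^3$ to $S$ in the maximum norm is at least the Euclidean diameter of $S$. Let
\[
A_s:=[-F(1)/\eta-s,\,s],\qquad g(a):=F^{-1}\big(\min\{(-\eta a)^+,F(1)\}\big).
\]
The map $g$ is $\eta$-Lipschitz and $g(A_s)=[0,1]$. For $\zeta\in[0,1]$ define a deterministic kernel $\Q_\zeta$ by
\begin{align*}
x_0&\longmapsto\big(g(a)/\eta,\ \zeta,\ 0\big),\\
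S\ni(x^1,x^2,x^3)&\longmapsto\Big(x^1,\ \min\{\kappa x^2,2/\eta\},\ \big[\max\{\eta(x^1+x^2),\,Lx^3-(L-1)a\}\big]\Big).
\end{align*}
The reward is $\sigma F(g(a))$ at $x_0$ and $\min\{1,2-x^3\}$ on $S$. It is Lipschitz with values in $[0,1]$. We set $\widehat\PP=\PP^\tr:=\Q_0$. For $\eps\le1$, the kernel $\Q_\eps$ lies in the ball.

\emph{Step 2: the assumptions.} Before truncation, the transition on $S$ is continuous and piecewise affine in the state. Its two linear parts have norms at most $\sqrt{\kappa^2+2\eta^2}$ and $L$. Truncation is $1$-Lipschitz, so the transition is $L$-Lipschitz on $S$. In the action it is Lipschitz with constant $\max\{1,L-1\}\le L$. Pairs formed by $x_0$ and a point of $S$ cause no difficulty, because all images lie in $S$. Hence each $\Q_\zeta$ is $L$-Lipschitz.

For Assumption~\ref{asu_stab} take $\varrho_s(x,y):=\sqrt3\,\|x-y\|_\infty$ and $M:=\sqrt3$. For $x,y\in S$ put $b:=a+K(y^3-x^3)$. The three coordinates of the images then differ by at most $1$, $\kappa$ and $2\eta$ times $\|x-y\|_\infty$, respectively. For all other pairs take $b=a$. Thus each $\Q_\zeta$ satisfies the assumption with the given $p$.

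\emph{Step 3: bounds on the return.} Consider any policy under any $\Q_\zeta$, and let $u:=g(a_0)$ be the chosen load. Then
\[
\mathcal R=\sigma F(u)+\alpha H-\ell,\qquad\ell:=\sum_{t\ge1}\alpha^t\big(1-\min\{1,2-X_t^3\}\big)\ge0.
\]
If $u>s$, then $X_2^3\ge u$, and Lemma~\ref{lem_escape} gives $\ell\ge\alpha^2\Gamma(u-s)$. Put $W_s:=\sigma F(s)+\alpha H$. Using \eqref{eq_sigma}, we obtain in all cases
\begin{equation}\label{eq_return}
\mathcal R\le W_s-\sigma\big(F(s)-F(u)\big)^+-\ell/2.
\end{equation}
Under $\Q_0$, choosing $u=s$ and $a_t=s$ for $t\ge1$ keeps $X_t^3\le s$ and gives $\ell=0$. Therefore $V_s^\tr(x_0)=W_s$.

Now let $\eps\le h\le s$. Consider $\Q_\eps$ on the event $\{u\ge s-h\}$, and put $n:=\lceil\log(2h/(\eta\eps))/\log\kappa\rceil$. Then $\eta X_{n+1}^2\ge2h$, so $X_{n+2}^3\ge s+h$. Moreover $\alpha^n\ge\alpha(\eta\eps/(2h))^p$. By Lemma~\ref{lem_escape},
\begin{equation}\label{eq_drift}
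\ell/2\ge\alpha^{n+2}\Gamma(h)\ge c_1\eps^ph^{\theta-p},
\end{equation}
where $c_1>0$ does not depend on $s$, $h$ or $\eps$. Since $\Q_\eps$ lies in the ball, \eqref{eq_return} and \eqref{eq_drift} imply
\begin{equation}\label{eq_lower}
H\Delta_s\ge\min\big\{\sigma\big(F(s)-F(s-h)\big),\ c_1\eps^ph^{\theta-p}\big\}\qquad\text{for }\eps\le h\le s.
\end{equation}

\emph{Step 4: proof of (i).} Let $F(u)=u$ and $s\in[1/2,1]$. For small $\eps$ we may take $h=\eps^\gamma$ in \eqref{eq_lower}, which gives $\Delta_s\ge c\eps^\gamma$.

Here $\lambda_1(s)\le2$. By Theorem~\ref{thm_main}(i), the optimal value under $\Q_\eps$ is at least $V_s(x_0)\ge W_s-C'\eps^\gamma$ for some constant $C'$. As $p>\theta$, we can choose $c_2>0$ with $c_1c_2^{\theta-p}\ge2(C'+1)$. Put $h:=c_2\eps^\gamma$. For small $\eps$ we have $\eps\le h\le1/2$, because $\gamma<1$.

The law of $u$ under a given policy does not depend on the kernel. If $u<s-h$ with probability at least $1/2$, then by \eqref{eq_return} the regret under $\Q_0$ is at least $(1-\alpha)\sigma h/2$. Otherwise, by \eqref{eq_return} and \eqref{eq_drift}, the expected return under $\Q_\eps$ is at most $W_s-(C'+1)\eps^\gamma$. The regret under $\Q_\eps$ is then at least $(1-\alpha)\eps^\gamma$.

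\emph{Step 5: proof of (ii).} Let $E\subset[1/2,1]$ be the Cantor set obtained by repeatedly keeping the two end intervals of relative length $2^{-1/\beta}$. Let $\mu$ be the measure that gives mass $2^{-n}$ to each interval of generation $n$. The set $E$ has positive $\beta$-dimensional Hausdorff measure, and $\mu(I)\le C|I|^\beta$ for all intervals $I$, see \cite[Chapter 4]{Mattila}. Since $\beta\ge\theta$, the function $F(u):=u+\mu([0,u])$ is admissible in Step 1.

All but countably many $s\in E$ lie in a right-hand interval of generation $n$ for infinitely many $n$. For such $s$ and $n$, let $h_n:=\frac12\,2^{-(n-1)/\beta}$ be the length of the parent interval. The left-hand sibling lies in $[s-h_n,s]$, so
\[
F(s)-F(s-h_n)\ge2^{-n}\ge h_n^\beta/2.
\]
Take $\eps=\eps_n:=h_n^{(p+\beta-\theta)/p}\le h_n$ in \eqref{eq_lower}. This gives $H\Delta_s\ge\min\{\sigma/2,c_1\}\,\eps_n^{\gamma_\beta}$, and $\eps_n\to0$.\qed

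\subsection{Proof of Theorem~\ref{thm_regret}}
The reward at time zero vanishes, and later rewards are at most $\min\{s,X_t\}$. Hence, under any kernel,
\[
\ell:=\alpha Hs-\mathcal R=\sum_{t\ge1}\alpha^t\big(s-r(X_t,a_t,X_{t+1})\big)
\]
is a sum of nonnegative terms, and
\begin{equation}\label{eq_loss1}
\ell\ge\sum_{t\ge1}\alpha^t(s-X_t)^+.
\end{equation}
The state $2$ has reward zero. For $s\ge1/2$, Lemma~\ref{lem_escape} therefore shows that under any $\PP^\mu$,
\begin{equation}\label{eq_loss2}
\ell\ge\alpha^t\Gamma(h)\qquad\text{on }\{X_t\ge s+h\},\quad\text{for }t\ge1,\ h\in(0,1].
\end{equation}

Next, let $\mu$ be supported in $[0,j]$ with $Kj\le s$, and put $z:=s-Kj$. Use the action $-z/(L-1)$ at time zero. Afterwards use the action $z+K(x-z)\in[z,s]$ at states $x\in[z,z+j]$. Before the noise is added, the next state is always $z$. So $X_t\in[z,z+j]$ for $t\ge1$, and the corresponding rewards are at least $z$. Thus
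\begin{equation}\label{eq_safe}
\text{the optimal value under }\PP^\mu\text{ is at least }\alpha H(s-Kj).
\end{equation}
In particular, the optimal value under the center is $\alpha Hs$ for every $s\in[0,1]$.

(i). Let $\PP^\tr=\widehat\PP$, so that $\lambda_1\le1$. Under any kernel in the ball the optimal value is at most $\alpha Hs=V_s^\tr(x_0)$. The regret of a robust optimal policy is therefore at most $\Delta_s$, and Theorem~\ref{thm_main}(iii) gives the claim. This also shows that the second assertion of (ii) follows from the first.

(ii). Define $h$ and $\pi$ by
\[
h^{q+1-\theta}:=\frac{\alpha H\eps^q}{2^{q+6}K},\qquad
\pi:=\Big(\frac{\eps}{2h}\Big)^q=\frac{64Kh^{1-\theta}}{\alpha H}.
\]
Then $\pi\Gamma(h)=16Kh$. Since $\alpha\ge\alpha_0$, the exponent $\theta$ is bounded away from one. If $c$ is small enough, $H\eps^q\le c$ thus implies $\pi\le1-\alpha$ and $2Kh\le1/2$. Let $\mu:=(1-\pi)\delta_0+\pi\delta_{2h}$. Then $\PP^\mu$ lies in the ball.

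Fix a policy. Run it under $\widehat\PP$ and under $\PP^\mu$ with the same internal randomization, and let $Y_t$ be the state under $\widehat\PP$. Let $\tau\ge1$ be the first time at which the noise of the second system is nonzero. It is independent of $(Y_t)$, and $\PP(\tau=t)=\pi(1-\pi)^{t-1}$. The two systems agree before time $\tau$, and $X_\tau=[Y_\tau+2h]$. Put $w_t:=\alpha^t(1-\pi)^{t-1}$ and
\[
\Sigma_-:=\sum_{t\ge1}w_t\,\PP(Y_t<s-h),\qquad\Sigma_+:=\sum_{t\ge1}w_t\,\PP(Y_t\ge s-h).
\]
By \eqref{eq_loss1}, the regret under $\widehat\PP$ is at least $(1-\alpha)h\Sigma_-$. Applying \eqref{eq_loss2} on the disjoint events $\{\tau=t,\,Y_t\ge s-h\}$ and using \eqref{eq_safe}, we see that the regret under $\PP^\mu$ is at least
\[
(1-\alpha)\big(\pi\Gamma(h)\Sigma_+-2\alpha HKh\big)=16(1-\alpha)Kh\,\Sigma_+-2\alpha Kh.
\]
Now $\Sigma_-+\Sigma_+=\alpha/(1-\alpha+\alpha\pi)\ge\alpha H/2$, so one of the two sums is at least $\alpha H/4$. Hence one of the two regrets is at least $\alpha h/4$, which proves (ii).

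(iii). A policy that is optimal for the center has $\ell=0$ almost surely under $\widehat\PP$. By \eqref{eq_loss1} and \eqref{eq_loss2}, this forces $Y_1=s$. Under $\PP^{\delta_\eps}$ the same policy therefore reaches $X_1=s+\eps$. If $c$ is small enough, then $8K\eps^{1-\theta}\le\alpha$, and in particular $K\eps\le s$. By \eqref{eq_loss2} and \eqref{eq_safe}, the regret is at least
\[
(1-\alpha)\big(\alpha\Gamma(\eps)-\alpha HK\eps\big)=\frac{\alpha^2}{4}\eps^\theta-\alpha K\eps\ge\frac{\alpha^2}{8}\eps^\theta.
\]
This proves (iii).\qed

\end{document}
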